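# Corner Modes: Fourier Collocation Without De-aliasing Can Diverge for Analytic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-spectral solvers for the Navier–Stokes Equations (NSE), and residual losses evaluated by FFT, form the convection term at grid points. Without de-aliasing this is known to be weakly unstable, and the instability is usually attributed to a lack of resolution. We prove that in two dimensions it can be exponential and can destroy fully resolved flows. Our setting is periodic, unforced and continuous in time.

For scalar advection by a steady smooth field $u$ on an $N\times N$ grid, the solution operator has norm $\exp(Nt\,\alpha(u)+o(N))$. The exponent $\alpha(u)$ comes from an operator attached to the corner of the frequency square. It vanishes in one dimension, but it is at least $1/24$ for an explicit shear flow with two harmonics. As a result, collocation for the 2D Euler equations fails to converge in the energy norm for generic data in a ball of real-analytic functions. This holds for both the advective and the energy-conserving vorticity forms. For a fixed smooth datum and small viscosity $\nu$, we locate the resolution above which a small aliased residual certifies a small error: asymptotically it is $N=2\alpha_*/\nu$, where $\alpha_*$ is the largest exponent along the Euler flow.

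## 1 Introduction

Fourier collocation differentiates in frequency and multiplies on the grid. Frequencies created by a product and lying outside the grid's range are folded back into it. We ask whether this aliasing can prevent convergence when the exact flow is analytic.

**The filter and its cost.** The $3/2$-rule of Orszag (1971) removes aliasing at the price of a larger grid. Whether this is necessary has been debated since Orszag (1972) and Kreiss & Oliger (1979). For one-dimensional model problems, Goodman, Hou & Tadmor (1994) found that the unfiltered method amplifies errors only algebraically in $N$, and they traced the observed failures to under-resolution. Algebraic amplification cannot overcome spectral accuracy. This suggests that the filter is dispensable for smooth enough solutions.

**Residual losses inherit the question.** Cao, Brarda, Li & Xi (2025) fine-tune a neural operator by minimizing the $H^{-1}$ norm of the NSE residual, computed by FFT. In their Appendix B they support the need for a filter in solvers by numerical evidence, and connect it to insufficient smoothness. They also argue that optimizing a whole trajectory avoids the $3/2$-rule. However, the zeros of an unfiltered residual are exactly the collocation solutions. Reliability of that loss therefore depends on the stability of collocation, whether or not one marches in time.

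**A two-dimensional mechanism.** Grid frequencies form a torus, on which the symbol of the derivative jumps across the Nyquist lines. A single jump cannot produce growth at a rate proportional to $N$, as a Wiener–Hopf factorization shows. In two dimensions two jumps cross, and their crossing point can carry a growing eigenfunction. We call it a *corner mode*.

**Main contributions.**

- **Exact growth exponent.** We determine the exponential growth rate of scalar collocation with steady coefficients (Theorem 2.1), and find shear flows for which it is positive (Theorem 2.2).
- **Divergence for analytic flows.** Near such flows, generic analytic data give order-one errors in the energy norm along a sequence of grids (Theorem 3.1). On odd grids in 3D, the advective, divergence and rotational forms each diverge for some analytic datum (Corollary 3.3).
- **Sharp resolution threshold.** For a fixed smooth datum and $N\nu\to\kappa$, the aliased $H^{-1}$ residual is a reliable estimator at small residuals if $\kappa>2\alpha_*$. It is unreliable if $\kappa<2\alpha_*$ (Theorem 3.2).

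Appendix B reviews earlier work, and Appendix C contains the proofs.

## 2 Fourier Collocation for Navier–Stokes Equations

### 2.1 The aliased residual

On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ we consider real, mean-zero solutions of
$$\partial_t\omega+u\cdot\nabla\omega=\nu\Delta\omega,\qquad u=(\partial_2,-\partial_1)(-\Delta)^{-1}\omega .\tag{2.1}$$

A function on the $N\times N$ grid has Fourier coefficients indexed by $\mathbb Z_N^2$, with representatives $k\in(-N/2,N/2]^2$. The derivative $D_j$ has symbol $id_j(k)$. Here $d_j(k)=k_j$, except that $d_j(k)=0$ if $k_j=N/2$. The Laplacian has symbol $-|k|^2$. With products taken at grid points, convection has the two forms
$$\mathcal T_N(u)\theta=\sum_j u_jD_j\theta\quad\text{(advective)},\qquad \mathcal T_N(u)\theta=\sum_j D_j(u_j\theta)\quad\text{(conservative)}.$$
For a mean-zero grid trajectory $w$, the *aliased residual* is
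$$R_N(w)=\partial_tw+\mathcal T_N(v(w))w-\nu\Delta w,\qquad v(w)=(D_2,-D_1)(-\Delta)^{-1}w .$$
It has mean zero because $\sum_jD_jv_j=0$. The *collocation solution* $w_N$ solves $R_N(w_N)=0$ with $w_N(0)=I_N\omega_0$, where $I_N$ samples on the grid and removes the mean.

We write $\|\cdot\|$ and $\|\cdot\|_{\mathcal A}$ for the $\ell^2$ and $\ell^1$ norms of the Fourier coefficients. The space $\mathcal A\cong\ell^1(\mathbb Z^2)$ is the Wiener algebra. With $\Lambda=(-\Delta)^{1/2}$, the energy norm is $|w|_{-1}=\|\Lambda^{-1}w\|$. For $\nu=0$ the conservative scheme preserves it exactly.

Throughout, one of the two forms is fixed, and $N\to\infty$ through integers of one fixed parity. The viscosity $\nu=\nu_N\in[0,1]$ satisfies
$$N\nu_N\to\kappa .$$
We take $\kappa<\infty$ except in Theorem 3.2. The Euler equations are the case $\nu_N=0$.

### 2.2 The corner operator

Let $H_j$ be the Fourier multiplier on $\mathcal A$ with symbol $\operatorname{sgn}m_j$. We set $\operatorname{sgn}0=1$ for odd $N$ and $\operatorname{sgn}0=0$ for even $N$. For a real vector field $u\in\mathcal A$, define
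$$\mathcal C[u]=\frac i2\sum_ju_jH_j\quad\text{(advective)},\qquad \mathcal C[u]=\frac i2\sum_jH_ju_j\quad\text{(conservative)},$$
$$\alpha(u)=\max\bigl\{0,\ \max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}\mathcal C[u]\}\bigr\}.$$

**Theorem 2.1 (Exact growth exponent).** *Let $u\in\mathcal A$ be a real, steady vector field. The spectrum of $\mathcal C[u]$ in $\operatorname{Re}\lambda>0$ consists of isolated eigenvalues of finite multiplicity. For every $t>0$, the solution operator $S_N(t)$ of $\partial_t\theta+\mathcal T_N(u)\theta=\nu_N\Delta\theta$ satisfies*
$$\lim_{N\to\infty}\frac1N\log\|S_N(t)\|=t\,\max\{\alpha(u)-\kappa/2,\ 0\}.$$
*If $u_2=0$, then $\alpha(u)=0$.*

The field need not be divergence free. The last assertion therefore shows that one-dimensional collocation grows at most like $e^{o(N)}$ for every coefficient in $\mathcal A$.

**Theorem 2.2 (Unstable shear flows).** *Let $U$ be a real, mean-zero trigonometric polynomial, let $2\le p<q$ be integers, and put $u=(q,-p)\,U(px_1+qx_2)$. If a non-real $\mu$ satisfies*
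$$\exp\left(\frac1{2\pi}\int_0^{2\pi}\bigl[\log(\mu-U)-\log(\mu+U)\bigr]\,dy\right)=\frac pq,\tag{2.2}$$
*then $\alpha(u)\ge\frac12(q-p)|\operatorname{Im}\mu|$, for both forms and both parities. Such a root exists whenever $\int U^3\neq0$ and $p/q$ is close enough to $1$.*

These flows are steady Euler solutions. Section 4.2 solves (2.2) in closed form for one of them.

## 3 Divergence and Reliability Without De-aliasing

### 3.1 Divergence for smooth and analytic data

We say that $\omega_0$ *diverges by time $t$* if there is $c>0$ such that, for infinitely many $N$,
$$\|w_N(t_N)\|\ge cN\quad\text{at some }t_N\le t .$$
The exact vorticity stays bounded, and $|e|_{-1}\ge\|e\|/N$ for mean-zero grid functions. So for these $N$, once large, the error in the energy norm is at least $c/2$.

For $\rho>0$, let $G_\rho$ be the Hilbert space of real, mean-zero analytic functions with
$$\|\omega\|_{G_\rho}^2=\sum_k e^{2\rho|k|_\infty}|k|_\infty^6|\hat\omega_k|^2<\infty .$$

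**Theorem 3.1 (Divergence of collocation).**

1. *The set $\mathcal O=\{\omega_0:\alpha(u_0)>\kappa/2\}$ is nonempty and open in the space of mean-zero $C^\infty$ functions. Every datum in a residual subset of $\mathcal O$ diverges by time $t$ for every $t>0$.*
2. *Let $\bar\omega\in\mathcal O$ be a trigonometric polynomial. There are $r,\gamma,\rho_0>0$ such that, for $0<\rho\le\rho_0$, every datum in a residual subset of the ball $\|\omega_0-\bar\omega\|_{G_\rho}<r$ diverges by time $\rho/\gamma$.*

### 3.2 A posteriori error estimation with an aliased residual

For a real, mean-zero grid trajectory $w$ that is Lipschitz on $[0,t]$, define the estimator
$$\mathcal E_N(w,t)=|w(0)-I_N\omega_0|_{-1}+\int_0^t|R_N(w)|_{-1}\,ds .$$

**Theorem 3.2 (Sharp resolution threshold).** *Fix a smooth $\omega_0$ and $T>0$, and let $\kappa\in[0,\infty]$. Let $\omega^\nu$ solve (2.1), let $u^E$ be the Euler velocity with the same datum, and put $\alpha_*=\sup_{0\le t\le T}\alpha(u^E(t))$.*

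*(a) If $\kappa>2\alpha_*$, there are $C$ and $\varepsilon_N=O(N^{-\infty})$ with the following property. For all large $N$, all $t\le T$ and all $w$ with $\mathcal E_N(w,t)\le N^{-2}/C$,*
$$|w(t)-I_N\omega^\nu(t)|_{-1}\le C\bigl(\mathcal E_N(w,t)+\varepsilon_N\bigr).$$

*(b) If $\kappa<2\alpha_*$, there are $c>0$, times $t_N\le T$ and trajectories $\tilde w_N$ on $[0,t_N]$ such that, for all large $N$,*
$$\mathcal E_N(\tilde w_N,t_N)=O(N^{-\infty}),\qquad |\tilde w_N(t_N)-I_N\omega^\nu(t_N)|_{-1}\ge c .$$

### 3.3 Three-dimensional velocity formulations

**Corollary 3.3.** *Let $N$ be odd and let $\mathbb P$ be the Leray projector on $\mathbb T^3$. Consider $\partial_tv+\mathbb P\mathcal N(v)=0$ with $v(0)=\mathbb PI_Nu_0$, where $\mathcal N(v)$ is one of*
$$(v\cdot D)v,\qquad D\cdot(v\otimes v),\qquad (D\times v)\times v .$$
*For each choice there are $T>0$ and a datum $u_0$, whose Euler solution is analytic for all time, such that the scheme does not converge to that solution in $C([0,T];L^2)$.*

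**Interpretation of the results.** For $\nu=0$, the exact solutions in Theorem 3.1(2) stay analytic, and the de-aliased method converges to them spectrally (Bardos & Tadmor, 2015). The failure is thus caused by aliasing alone, and exact conservation of energy does not prevent it.

When $\alpha_*>0$, viscosity suppresses corner modes only for $N$ of order $\nu^{-1}$. The dissipation wavenumber of 2D turbulence is of order $\nu^{-1/2}$. The residual in Theorem 3.2(b) is $O(N^{-\infty})$ in every Sobolev norm, so changing the norm of the loss does not help. None of this contradicts the a posteriori theorem of Cao et al., which concerns the residual without aliasing.

## 4 Examples

### 4.1 A stable example: the Taylor–Green vortex

Let $N$ be odd and $u=(\sin nx_1\cos nx_2,\,-\cos nx_1\sin nx_2)$. On the frequency quadrant where $(H_1,H_2)=(\epsilon_1,\epsilon_2)$, the advective corner operator multiplies by $\frac i2\sin n(\epsilon_1x_1-\epsilon_2x_2)$.

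This never lowers the level $|m_1+\frac12|+|m_2+\frac12|$, and it preserves the level only inside the quadrant. Hence $\mathcal C[u]$ is block triangular with finite skew-Hermitian diagonal blocks. The lowest nonzero level of an eigenvector forces its eigenvalue to be imaginary, so $\alpha(u)=0$. This standard benchmark cannot reveal corner modes on odd grids.

### 4.2 An unstable example: a shear flow with two harmonics

Let $U=\beta\cos y+\cos2y$ with $\beta^2=3/2$. For $0<|P|<1$ put
$$h_P(\zeta)=1+\frac{\beta P}{1+P}\zeta+P\zeta^2,\qquad A(P)=\frac{(1+P)^2}{P},\qquad J(P)=A(P)-2+\frac{\beta^2}{A(P)} .$$
Expanding the product gives
$$h_P(e^{iy})h_P(e^{-iy})=P\bigl(J(P)+2U(y)\bigr).$$
By the Schur–Cohn test, $1+a\zeta+P\zeta^2$ has no zero in $|\zeta|\le1$ if $|a-\bar aP|<1-|P|^2$. For $h_P$ this condition reads $|A(P)|>\beta$.

Take $P=\frac{\sqrt5-1}2(1+i)$ and $Q=-P/2$. Then $|P|^2=3-\sqrt5<1$, and
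$$A(P)=\frac{7+3\sqrt5-i(3-\sqrt5)}4,\qquad A(Q)=\frac{7-3\sqrt5+i(3+\sqrt5)}4 .$$
Their squared moduli are $\frac94(3\pm\sqrt5)$, and both exceed $\frac32$. Substitution gives $J(P)=-J(Q)=(5\sqrt5-i)/6$. Therefore $\mu=(-5\sqrt5+i)/12$ satisfies
$$\frac{\mu-U}{\mu+U}=\frac12\cdot\frac{h_P(e^{iy})h_P(e^{-iy})}{h_Q(e^{iy})h_Q(e^{-iy})}.$$
The logarithm of each $h$ factor has mean zero. So (2.2) holds with $(p,q)=(2,4)$. Since $\alpha$ is positively homogeneous,
$$u=(2,-1)\Bigl(\sqrt{3/2}\,\cos(2x_1+4x_2)+\cos(4x_1+8x_2)\Bigr)\quad\text{has}\quad\alpha(u)\ge\frac1{24}.\tag{4.1}$$

## 5 Conclusion and Limitations

Smoothness of the flow cannot replace de-aliasing in the schemes studied here, either in a solver or in a residual loss.

The results are asymptotic and continuous in time, and we do not estimate the grid size at which corner modes become visible. The data in Theorem 3.1 come from a Baire argument and diverge along a subsequence of grids. We do not know whether $\alpha>0$ is typical of turbulent fields. The borderline $\kappa=2\alpha_*$ is not settled, nor are the advective and divergence *velocity* forms in 2D. The skew-symmetric average of the two scalar forms has no growing modes.

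## A Notations

| Notation | Meaning |
|---|---|
| $\lvert k\rvert$ | Euclidean distance from $k$ to $0$ in $\mathbb Z_N^2$ |
| $k_*$ | the corner frequency $(\lceil N/2\rceil,\lceil N/2\rceil)$ |
| $\chi_R$ | projection onto frequencies within distance $R$ of $k_*$ |
| $A_N[u]$ | $N^{-1}(-\mathcal T_N(u)+\nu_N\Delta)$, the generator in the fast time $\tau=Nt$ |
| $\Vert u\Vert_{\mathcal A}$ for a vector field | the sum of the norms of its components |
| $O(N^{-\infty})$ | $O(N^{-m})$ for every $m$ |

A real grid function is identified with its real trigonometric interpolant. For even $N$, Nyquist coefficients are split equally between $\pm N/2$.

## B Detailed Literature Review and Motivations

**Aliasing instability.** Phillips (1959) exhibited a nonlinear aliasing instability of a finite-difference vorticity scheme, starting from grid-scale data. Kreiss & Oliger (1979) and Tadmor (1987) studied stabilization of the Fourier method by smoothing. The closest predecessor of Theorem 2.1 is the algebraic instability of Goodman, Hou & Tadmor (1994). We know of no earlier proof of growth like $e^{cNt}$ for scalar Fourier collocation with smooth coefficients.

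**Incompressible flow.** E (1993) proved convergence of Fourier methods at fixed positive viscosity, which corresponds to $\kappa=\infty$. Bardos & Tadmor (2015) proved convergence of the de-aliased method for smooth Euler solutions. Their negative results concern solutions that lose regularity. Zang (1991) observed large aliasing errors for the rotational form numerically. Lambert et al. (2026) discuss phase shifting as a way to remove aliasing. We know of no earlier divergence theorem for a fixed smooth Euler solution.

**Borrowed techniques.** The scalar Wiener–Hopf factorization and the invariant cone argument are classical. The localization below is the limit operator method (Rabinovich et al., 2004), and the persistence of isolated eigenvalues is in the spirit of Keller & Liverani (1999). Lemma C.6 adapts an estimate of Levermore & Oliver (1997). Osher (1973) found a related phenomenon in physical space, where a corner makes a hyperbolic boundary problem ill posed.

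## C Assumptions and Proofs

We use the following standard facts.

- **(F1)** If $f\in\mathcal A$ and $\Phi$ is holomorphic near the range of $f$, then $\Phi(f)\in\mathcal A$ (Wiener–Lévy).
- **(F2)** Outside its essential spectral radius, the spectrum of a bounded operator consists of isolated eigenvalues of finite multiplicity.
- **(F3)** For smooth $\omega_0$, the solutions of (2.1) are bounded in $C([0,T];H^m)$ for all $m,T$, uniformly in $\nu\in[0,1]$. They converge there to the Euler solution as $\nu\to0$ (Majda & Bertozzi, 2002, Chapter 3).
- **(F4)** Periodic 2D Euler solutions with analytic data stay analytic (Bardos et al., 1976).

A *model operator* on $\mathcal A$ is $-i\sum_ju_js_j-b$, or $-i\sum_js_ju_j-b$ in the conservative case. Here $b\ge0$ is a constant, and each $s_j$ is either a constant in $[-\frac12,\frac12]$ or the multiplier $-\frac12H_j$. We call it a *bulk*, *edge* or *corner* operator if it contains zero, one or two of the $H_j$. The corner operator is $\mathcal C[u]-b$.

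**Lemma C.1 (Bulk and edges are stable).** *Bulk and edge operators have spectrum in $\operatorname{Re}\lambda\le-b$.*

*Proof.* Let $\operatorname{Re}\lambda>-b$. For a bulk operator $M$, the operator $\lambda-M$ multiplies by a function with positive real part, so (F1) applies.

Let $M$ be an advective edge operator containing $H_1$. Write $f=f_++f_0+f_-$ according to whether $m_1$ is positive, zero or negative. Then
$$(\lambda-M)z=a_+\bigl(z_++\vartheta z_0\bigr)+a_-\bigl(z_-+(1-\vartheta)z_0\bigr).$$
Here $\vartheta=1$ for odd $N$ and $\vartheta=\frac12$ for even $N$, and $a_\pm=\lambda+b\mp\frac i2u_1+is_2u_2$.

Since $\operatorname{Re}a_\pm>0$, the function $g=\log a_--\log a_+$ lies in $\mathcal A$, and $|\operatorname{Im}g|<\pi$. Its $x_1$-average $g_0$ obeys the same bound. Hence $\vartheta+(1-\vartheta)e^{g_0}$ has no zero.

Put $F=e^{-g_+}f/a_+$. The equation $(\lambda-M)z=f$ becomes
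$$e^{-g_+}(z_++\vartheta z_0)+e^{g_0+g_-}(z_-+(1-\vartheta)z_0)=F .$$
The functions $e^{\pm g_+}-1$ have only frequencies $m_1>0$, and $e^{\pm g_-}-1$ have only frequencies $m_1<0$. Comparing the three parts gives the unique solution:
$$z_0=\frac{F_0}{\vartheta+(1-\vartheta)e^{g_0}},\qquad z_++\vartheta z_0=e^{g_+}(F_++\vartheta z_0),$$
$$z_-+(1-\vartheta)z_0=e^{-g_-}\bigl(e^{-g_0}F_-+(1-\vartheta)z_0\bigr).$$
This inverse is built from multiplications by elements of $\mathcal A$ and frequency projections. So it and its formal adjoint are bounded on $\mathcal A$. The conservative operator for $u$ is the formal adjoint of the advective operator for $-u$, which settles that case too. ∎

**Lemma C.2 (Localization).** *Let $u_N\to u$ in $\mathcal A$. Let $B_N=-N^{-1}\mathcal T_N(u_N)-b_N$, where the multiplier $b_N(k)$ equals $b(k/N)+o(1)$ uniformly, with $b\ge0$ continuous on $\mathbb R^2/\mathbb Z^2$. Given $k_N\in\mathbb Z_N^2$, use the coordinate $m=k-k_N$ in a centered box of side $N$, and extend $B_N$ by zero to $\ell^1(\mathbb Z^2)$.*

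*Along a subsequence, $k_N/N\to\xi$, and $B_N$ converges strongly to a frequency translate of a model operator with damping $b(\xi)$. The limit is of bulk or edge type if $|k_N-k_*|\to\infty$. For $k_N=k_*$, the whole sequence converges to $\mathcal C[u]-b(\frac12,\frac12)$.*

*Proof.* Pass to a subsequence on which each cyclic offset $(k_N-k_*)_j$ is either constant or tends to infinity in modulus. For fixed $m$, the symbol $d_j(k_N+m)/N$ tends to a translate of $-\frac12\operatorname{sgn}m_j$ in the first case, and to a constant in the second. Multiplication by $u_N$ is a cyclic convolution, and it converges strongly to convolution with $\hat u$. All factors are uniformly bounded, so their products converge strongly. ∎

The exponentials $e^{\tau B_N}$ then converge strongly as well. This controls operator norms, because the norm of an operator on $\ell^1$ is the supremum of the norms of its columns.

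### C.1 Proof of Theorem 2.1

Write $A_N=A_N[u]$, $A_\infty=\mathcal C[u]-\kappa/2$ and $\alpha_\kappa=\alpha(u)-\kappa/2$. Norms in this subsection are in $\mathcal A$. Passing to $L^2$ changes operator norms by a factor of at most $N$. Lemma C.2 applies with $b(\xi)=\kappa|\xi|^2$.

**Step 1: away from the corner.** The bulk and edge limits belong, up to translation, to a norm-compact family. By Lemma C.1 and a contour integral, for each $\gamma>0$ their exponentials are bounded by $\frac12C_\gamma e^{\gamma\tau}$. We claim that for each $\tau\ge0$ there are $R,N_0$ with
$$\|e^{\tau A_N}(1-\chi_R)\|\le C_\gamma e^{\gamma\tau},\qquad N_0\le N\le\infty .\tag{C.1}$$
Otherwise there would be violating columns with $N\to\infty$ and $|k_N-k_*|\to\infty$, which contradicts Lemma C.2. The case $N=\infty$, with $k_*$ as origin, follows by taking limits column by column.

Apply (C.1) with $\kappa=0$. Since $\chi_R$ has finite rank, the essential spectral radius of $e^{\mathcal C[u]}$ is at most $1$. Now (F2) gives the assertion about the spectrum.

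An $\ell^1$ eigenvector of the formal adjoint defines a bounded functional on $\ell^1$. It therefore puts the conjugate eigenvalue in the spectrum of the original operator. Applying this in both directions gives
$$\alpha_{\rm cons}(u)=\alpha_{\rm adv}(-u).\tag{C.2}$$

**Step 2: upper bound.** If $\gamma>\max\{\alpha_\kappa,0\}$, the corner limit obeys an exponential bound with rate $\gamma$ too. The same argument gives $\limsup_N\|e^{\tau A_N}\|\le C_\gamma e^{\gamma\tau}$ for each $\tau$. Take $\tau$ large and iterate. Since $S_N(t)=e^{NtA_N}$, the upper bound follows.

**Step 3: a uniform dichotomy.** Let $\alpha_\kappa>0$. Choose $0<\gamma_-<\gamma_+<\alpha_\kappa$ so that $A_\infty$ has no spectrum in $\gamma_-\le\operatorname{Re}\lambda\le\gamma_+$. We may take $\gamma_+$ arbitrarily close to $\alpha_\kappa$.

Use coordinates centered at $k_*$. By (C.1) with $\gamma=\gamma_-/2$, there are $\tau_0,R$ such that, for large $N$,
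$$M_N=e^{\tau_0A_N},\qquad E_N=M_N(1-\chi_R)\qquad\text{satisfy}\qquad\|E_N\|\le\tfrac12e^{\gamma_-\tau_0}.$$
Here $M_N$ is extended by zero outside the box. On the annulus $e^{\gamma_-\tau_0}\le|\zeta|\le e^{\gamma_+\tau_0}$,
$$\zeta-M_N=(\zeta-E_N)\bigl(1-(\zeta-E_N)^{-1}M_N\chi_R\bigr).$$
The operators $M_N$ and $E_N$ converge strongly, and $\chi_R$ has finite rank. Hence the second factor converges in norm, uniformly in $\zeta$. Its limit is invertible by the spectral mapping theorem. So for large $N$ the resolvents of $M_N$ are uniformly bounded on the annulus, and they converge strongly.

Let $\Pi_N$ be the spectral projection of $M_N$ for the exterior of the annulus. It preserves real functions and converges strongly to $\Pi_\infty\ne0$. Integrating $\zeta^{\pm n}(\zeta-M_N)^{-1}$ over the two boundary circles gives, uniformly in $N$ and $\tau\ge0$,
$$\|e^{\tau A_N}(1-\Pi_N)\|\le Ce^{\gamma_-\tau},\qquad\|e^{-\tau A_N}\Pi_N\|\le Ce^{-\gamma_+\tau}.\tag{C.3}$$
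For large $N$ we have $\Pi_N\neq0$. Thus $A_N$ has an eigenvalue with real part above $\gamma_+$, which proves the lower bound.

If $\alpha_\kappa\le0$, the lower bound holds because $A_N$ or its adjoint annihilates constants. Finally, if $u_2=0$ then $\mathcal C[u]$ is an edge operator, and Lemma C.1 gives $\alpha(u)=0$. ∎

### C.2 Proof of Theorem 2.2

The functions $e^{i(x_1-x_2)}f(px_1+qx_2)$ form an invariant subspace of the advective corner operator. Their frequencies are $(1,-1)+j(p,q)$. The pair $(H_1,H_2)$ equals $(1,1)$ for $j>0$, $(1,-1)$ for $j=0$, and $(-1,-1)$ for $j<0$.

Split $f=f_++f_0+f_-$ by the sign of $j$. The eigenvalue equation for $\lambda=\frac i2(q-p)\mu$ is
$$\mu f=U\Bigl(f_+-f_-+\frac{q+p}{q-p}f_0\Bigr).\tag{C.4}$$
Let $g=\log(\mu-U)-\log(\mu+U)$, which lies in the Wiener algebra. Define
$$F_+=qe^{-g_+},\qquad F_-=pe^{g_-},\qquad f=F_+-F_- .$$
Then $f_0=q-p\ne0$, and the bracket in (C.4) equals $F_++F_-$. So (C.4) reads $(\mu-U)F_+=(\mu+U)F_-$. This is equivalent to $e^{g_0}=p/q$, which is (2.2).

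The conjugate $\bar\mu$ is also a root. Hence there are eigenvalues with both real parts $\pm\frac12(q-p)\operatorname{Im}\mu$. With (C.2), this proves the bound for both forms.

Finally, let $m_3\ne0$ be the mean of $U^3$. For large $|\mu|$,
$$g_0=-\tfrac23m_3\mu^{-3}\bigl(1+O(\mu^{-2})\bigr).$$
Thus $g_0=\phi(1/\mu)^3$, where $\phi$ is conformal near $0$, vanishes at $0$, and has real Taylor coefficients. If $\log(p/q)$ is small, its two non-real cube roots give two non-real solutions $\mu$. ∎

### C.3 Proof of Theorem 3.1

Let $\omega$ be a smooth solution of (2.1). Put $\omega_N=I_N\omega$ and $r_N=R_N(\omega_N)$. Sampling commutes with products, and the discrete multipliers agree with the continuous ones for $|k|_\infty<N/2$. Therefore
$$\|r_N\|_{\mathcal A}\le C\sum_{|k|_\infty\ge N/2}|k|^2\bigl(|\hat\omega_k|+|\widehat{u\omega}_k|\bigr),\tag{C.5}$$
where $C$ depends only on $\|\nabla\omega\|_{\mathcal A}$. By (F3), this is $O(N^{-\infty})$ on bounded time intervals, uniformly in $\nu$.

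**Lemma C.3 (Error equation).** *For a mean-zero grid trajectory $w$, the function $z=\Lambda^{-1}(w-\omega_N)$ satisfies $\partial_tz=NA_N[u(t)]z+F$. For $X=\mathcal A$ and for $X=L^2$,*
$$\|F\|_X\le\bigl(C+N\|z\|_{\mathcal A}\bigr)\|z\|_X+\|\Lambda^{-1}(R_N(w)-r_N)\|_X ,$$
*where $C$ depends only on $\|\nabla\omega\|_{\mathcal A}$.*

*Proof.* Put $e=\Lambda z$ and $V=v(\omega_N)$. The difference of the convection terms is
$$\mathcal T_N(V)e+\mathcal T_N(v(e))\omega_N+\mathcal T_N(v(e))e .$$
We estimate each term after applying $\Lambda^{-1}$. Write $k=j+l$ in $\mathbb Z_N^2$, with $j$ the frequency of the velocity. All outputs have mean zero, so we may assume $k\ne0$.

For the first term, the matrix entries of $\Lambda^{-1}\mathcal T_N(V)\Lambda-\mathcal T_N(V)$ are at most
$$|\hat V_j|\max\{|k|,|l|\}\,\frac{\bigl||l|-|k|\bigr|}{|k|}\le|\hat V_j|\,|j|(1+|j|).$$
This is summable in $j$, uniformly in $N$. Moreover $N\|V-u\|_{\mathcal A}\le C$ on the grid, so $V$ may be replaced by $u$ at a bounded cost.

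The second term is at most $C\|z\|_X$, because $|\widehat{v(e)}_j|\le|\hat z_j|$.

For the third term in conservative form, the derivative is absorbed by $\Lambda^{-1}$. Each interaction then contributes at most $N|\hat z_j||\hat z_l|$. In advective form, the coefficient $d(j)\times d(l)$ is antisymmetric in $j$ and $l$. After symmetrization, each interaction contributes at most
$$\frac{|d(j)\times d(l)|}{2|k|}\Bigl|\frac1{|j|^2}-\frac1{|l|^2}\Bigr|\,|j||l|\,|\hat z_j||\hat z_l|\le\frac{\bigl||j|^2-|l|^2\bigr|}{2|k|}|\hat z_j||\hat z_l|\le N|\hat z_j||\hat z_l| .$$
The last step uses $\bigl||j|-|l|\bigr|\le|k|$, which holds in $\mathbb Z_N^2$ even for aliased interactions. Young's inequality finishes the proof. ∎

**Lemma C.4 (A seed for the corner mode).** *In Step 3 of Section C.1, for every $\epsilon>0$ and all large $N$ there is a real, mean-zero grid function $\varphi_N$ with $\|\varphi_N\|_{\mathcal A}=1$ and $\|(1-\Pi_N)\varphi_N\|_{\mathcal A}\le\epsilon\|\Pi_N\varphi_N\|_{\mathcal A}$.*

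*Proof.* Approximate a nonzero element of the range of $\Pi_\infty$ by a finitely supported sequence, and place it around $k_*$. By strong convergence, the resulting function satisfies the inequality with $\epsilon/2$ for large $N$. It has mean zero. Since $\Pi_N$ is real, its real or imaginary part satisfies the inequality with $\epsilon$. Normalize that part. ∎

**Lemma C.5 (Nonlinear escape).** *Let $\alpha(\bar u)>\kappa/2$ and $A_N=A_N[\bar u]$. There are $\gamma,\eta,c>0$ and real, mean-zero $\varphi_N$ with $\|\varphi_N\|_{\mathcal A}=1$ such that the following holds for large $N$ and small $\delta>0$, with thresholds independent of each other.*

*Let $z$ solve a smooth ordinary differential equation with $z(0)=\delta\varphi_N$. Suppose that, for as long as it exists in $0\le\tau\le\tau_\delta:=\gamma^{-1}\log(1/\delta)$,*
$$\|z'-A_Nz\|_{\mathcal A}\le\eta\|z\|_{\mathcal A}+\|z\|_{\mathcal A}^2+\eta\delta e^{\gamma\tau}.\tag{C.6}$$
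*Then $\|\Lambda z(\tau)\|\ge cN$ at some $\tau\le\tau_\delta$.*

*Proof.* Define
$$X=\sup_{s\ge0}e^{\gamma_+s}\|e^{-sA_N}\Pi_Nz\|_{\mathcal A},\qquad Y=\sup_{s\ge0}e^{-\gamma_-s}\|e^{sA_N}(1-\Pi_N)z\|_{\mathcal A}.$$
By (C.3), $\|z\|_{\mathcal A}\le X+Y\le C_1\|z\|_{\mathcal A}$ with $C_1$ independent of $N$. Let $f$ denote the left side of (C.6). Duhamel's formula gives, almost everywhere,
$$X'\ge\gamma_+X-C_1f,\qquad Y'\le\gamma_-Y+C_1f .$$
Put $\gamma=(\gamma_++\gamma_-)/2$, and choose $\eta\le\frac12$ with $8C_1\eta<\gamma_+-\gamma$. Lemma C.4 provides $\varphi_N$ for which $Y(0)<X(0)$. Then $\delta/2<X(0)<\eta$ for small $\delta$.

While $Y\le X\le\eta$ and $X\ge\frac12\delta e^{\gamma\tau}$, inequality (C.6) gives $f\le8\eta X$. It follows that $X'>\gamma X>Y'$. So these conditions persist until $X=\eta$, which happens no later than $\tau_\delta$. Up to that time $z$ is bounded, and hence exists.

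At that time we have, for every $s\ge0$,
$$\|e^{sA_N}z\|_{\mathcal A}\ge\eta\bigl(C_1^{-1}e^{\gamma_+s}-e^{\gamma_-s}\bigr).$$
On the other hand, (C.1) provides $R=R(s)$ such that
$$\|e^{sA_N}z\|_{\mathcal A}\le2\eta C_{\gamma_-}e^{\gamma_-s}+e^{Cs}\|\chi_Rz\|_{\mathcal A}.$$
Fixing a large $s$ gives a lower bound on $\|\chi_Rz\|_{\mathcal A}$ that is independent of $N$ and $\delta$. The projection $\chi_R$ retains a bounded number of modes, all with $|k|\ge N/2$. Hence $\|\Lambda z\|\ge cN$. ∎

If $R_N(w)=0$, Lemma C.3 shows that (C.6) holds in the fast time, for large $N$, provided that
$$\|u(t)-\bar u\|_{\mathcal A}\le\eta,\qquad\|r_N(t)\|_{\mathcal A}\le C\delta e^{\gamma Nt}.\tag{C.7}$$
Here we used $\|A_N[u]-A_N[\bar u]\|\le\frac12\|u-\bar u\|_{\mathcal A}$, and the factor $1/N$ gained from rescaling time.

**Lemma C.6 (Slow loss of analyticity).** *Given $M$, there are $K$ and $0<t_1\le1/(2K)$ with the following property. If $0<\sigma\le1$, $0\le\nu\le1$ and $\|\omega_0\|_{G_\sigma}\le M$, then $\|\omega(t)\|_{G_{\sigma(1-Kt)}}\le2M$ for $t\le t_1$.*

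*Proof.* In this proof $|k|$ denotes the maximum norm on $\mathbb Z^2$. Put $\sigma_t=\sigma(1-Kt)$ and $W_k=e^{\sigma_t|k|}|k|^3$, and define
$$Z^2=\sum W_k^2|\hat\omega_k|^2,\qquad Z_1^2=\sum|k|W_k^2|\hat\omega_k|^2 .$$
Since $u$ is divergence free, convection contributes to $\frac12(Z^2)'$ at most
$$C\sum_{k=j+l}\frac{|l|}{|j|}\,|W_k-W_l|\,|\hat\omega_j||\hat\omega_l|\,W_k|\hat\omega_k| .$$
For $|j|\le|l|$, use $|W_k-W_l|\le C|j|e^{\sigma_t|j|}W_l(\sigma_t+1/|l|)$ together with $|l|^2\le2|j||k||l|$. For $|l|<|j|$, use $W_k,W_l\le8e^{\sigma_t|l|}W_j$. Viscosity has a favorable sign. Young's inequality then yields
$$\tfrac12(Z^2)'\le CZ^3+\sigma(CZ-K)Z_1^2 .$$
Take $K=2CM$ and $t_1$ small. The calculation is justified on Galerkin approximations, and the bound passes to the limit. ∎

**Proof of part 1.** The set $\mathcal O$ contains large multiples of the flow (4.1). It is open because isolated eigenvalues persist under small perturbations in norm.

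Fix $\bar\omega\in\mathcal O$, take the constants of Lemma C.5, and let $\mathcal U=\{\omega_0:\|u_0-\bar u\|_{\mathcal A}<\eta\}$. Let $\mathcal Z(n,t)$ be the set of data for which $\|w_N(s)\|>cN/2$ for some $N\ge n$ and some $s\le t$ in the interval of existence. It is open, by continuous dependence for ordinary differential equations.

To see that it is dense in $\mathcal U$, let $a\in\mathcal U$ and let $\omega$ be the exact solution with datum $a$. Set
$$\delta_N=e^{-\sqrt N}+\sup_{t\le1}\|r_N(t)\|_{\mathcal A},\qquad a_N=a+\delta_N\Lambda\varphi_N .$$
Since $\delta_N=O(N^{-\infty})$, we have $a_N\to a$ in $C^\infty$. Also $\tau_{\delta_N}/N\le1/(\gamma\sqrt N)$, so (C.7) holds on the required interval for large $N$.

Apply Lemma C.5 to the collocation solution with datum $a_N$. It gives $\|w_N-\omega_N\|\ge cN$ at a time tending to $0$. As $\|\omega_N\|$ is bounded, $a_N\in\mathcal Z(n,t)$ for large $N$.

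Therefore $\bigcap_n\mathcal Z(n,1/n)$ is residual in $\mathcal U$. Countably many such sets $\mathcal U$ cover $\mathcal O$, which proves part 1.

**Proof of part 2.** Apply Lemma C.6 with $M=\|\bar\omega\|_{G_1}+2$. By (2.1), its conclusion also bounds $\|\partial_tu\|_{\mathcal A}$. We can thus choose $r\le1$ and decrease $t_1$, independently of $\rho\le1$, so that $\|u(t)-\bar u\|_{\mathcal A}\le\eta$ on $[0,t_1]$ for all data in the ball. Put $\rho_0=\min\{\frac12,\gamma/K,\gamma t_1\}$.

Let $a$ be a trigonometric polynomial in the ball. Choose $\sigma\in(\rho,2\rho)$ with $\|a\|_{G_\sigma}\le M$, and set
$$\delta_N=e^{-\sigma N/2},\qquad a_N=a+\delta_N\Lambda\varphi_N .$$
Then $\|a_N-a\|_{G_\rho}\le N^4e^{(\rho-\sigma)N/2}\to0$, and $\tau_{\delta_N}/N\le\rho/\gamma\le t_1$. Lemma C.6, the product estimate for the weighted norm, and (C.5) give
$$\|r_N(t)\|_{\mathcal A}\le C_\sigma e^{-\sigma(1-Kt)N/2}\le C_\sigma\delta_Ne^{\gamma Nt}.$$
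So (C.7) holds, and $a_N\in\mathcal Z(n,\rho/\gamma)$ for large $N$. Trigonometric polynomials are dense in $G_\rho$. Hence each $\mathcal Z(n,\rho/\gamma)$ is open and dense in the ball, and their intersection is the required residual set. ∎

### C.4 Proof of Theorem 3.2

**Part (b).** The condition $\alpha>\kappa/2$ is open, so there is $t_0\in(0,T)$ such that $\bar u=u^E(t_0)$ satisfies it. Use $\omega^\nu$ as the reference solution, and put $\delta_N=e^{-\sqrt N}+\sup_{t\le T}\|r_N\|_{\mathcal A}$. On $[0,t_0]$ define
$$\tilde w_N=I_N\omega^\nu+(t/t_0)\,\delta_N\Lambda\varphi_N .$$
Its residual is $O(N^{-\infty})$. Continue it past $t_0$ by solving $R_N(\tilde w_N)=0$. By (F3), condition (C.7) holds, with time measured from $t_0$, for a duration $1/(\gamma\sqrt N)$. Lemma C.5 gives the claim.

**Part (a).** Let $z$ and $F$ be as in Lemma C.3, with $\omega=\omega^\nu$.

*Step 1: a damped comparison operator.* Define $\tilde A_N[u]$ by replacing the damping $N\nu|k/N|^2$ in $A_N[u]$ with $N\nu\max\{|k/N|^2,1/64\}$. We claim that the propagator of $N\tilde A_N[u^\nu(t)]$ satisfies
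$$\|\tilde S(t,s)\|_{L^2\to L^2}\le Ce^{-cN(t-s)},\qquad0\le s\le t\le T.\tag{C.8}$$
If $\kappa=\infty$, the damping dominates the bounded convection part, and the energy estimate proves the claim.

Let $\kappa<\infty$, and let $u$ range over the compact set $\{u^E(t):t\le T\}\subset\mathcal A$. The bulk and edge limits of $\tilde A_N[u]$ have spectrum in $\operatorname{Re}\lambda\le-\kappa/64$. The corner limits have spectrum in $\operatorname{Re}\lambda\le\alpha_*-\kappa/2<0$. By compactness and Lemma C.2, there is $\tau_0$ such that $\|e^{\tau_0\tilde A_N[u]}\|\le\frac14$ on $\ell^1$, uniformly in $u$ for large $N$.

By (C.2), we may choose $\tau_0$ so that the adjoints obey the same bound. Interpolation gives the bound on $\ell^2$. On any time interval of length $\tau_0/N$, the field $u^\nu$ is within $o(1)$ of a single $u^E(t)$, uniformly. The propagator over that interval therefore has norm at most $\frac12$, which proves (C.8).

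*Step 2: high frequencies.* Let $\psi(k)\in[0,1]$ be $8/N$-Lipschitz, equal to $0$ for $|k|\le N/8$ and to $1$ for $|k|\ge N/4$. Put $z_h=\psi z$. Since $A_Nz_h=\tilde A_Nz_h$,
$$\partial_tz_h=N\tilde A_Nz_h+N[\psi,A_N]z+\psi F .$$
The commutator satisfies $\|N[\psi,A_N]\|\le C\|\nabla u^\nu\|_{\mathcal A}$. Duhamel's formula and (C.8) give
$$N\int_0^t\|z_h\|\,ds\le C\Bigl(\|z(0)\|+\int_0^t(\|z\|+\|F\|)\,ds\Bigr).\tag{C.9}$$

*Step 3: the energy estimate.* The Hermitian part of $\mathcal T_N(u)$ is $\pm\frac12\sum_j[u_j,D_j]$. For $|l|<N/4$ and $m\in\mathbb Z^2$ we have $|d_j(l+m)-d_j(l)|\le4|m|$. Indeed, no wrapping occurs if $|m|<N/4$, and the difference never exceeds $N$. For $|l|\ge N/4$, the coefficients of $z$ and $z_h$ agree. Therefore
$$\frac d{dt}\|z\|\le C\|z\|+CN\|z_h\|+\|F\| .$$
Integrate this and insert (C.9). Since $\|z\|_{\mathcal A}\le N\|z\|$, Lemma C.3 gives
$$\|F\|\le C\|z\|+|R_N(w)|_{-1}+\|r_N\|\qquad\text{while }\|z\|\le N^{-2}.$$
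On that interval, Gronwall's inequality yields $\|z(t)\|\le C_2(\mathcal E_N(w,t)+\varepsilon_N)$, where $\varepsilon_N=\int_0^T\|r_N\|\,dt$. If $\mathcal E_N\le N^{-2}/(2C_2)$ and $N$ is large, this bound is below $N^{-2}$. A continuity argument completes the proof. ∎

### C.5 Proof of Corollary 3.3

We use data independent of $x_3$.

For the rotational form, take a vanishing third component. Since $N$ is odd, $D_1v_2-D_2v_1$ then solves the 2D conservative scheme. Its initial value depends continuously on $\omega_0\in G_\rho$, and it equals $\omega_0$ for trigonometric polynomials of degree below $N/2$. These are the only properties of the initialization used in the proof of Theorem 3.1(2). We obtain an analytic datum with $\|D\times v(t_N)\|\ge cN$ for infinitely many $N$. The velocity error at these times is at least $c-o(1)$. The exact solution stays analytic by (F4).

For the other two forms, take $u_0=(\bar u,\theta_0)$ with $\bar u$ as in (4.1). The exact solution is $(\bar u,\theta_0(x-t\bar u(x)))$, which is analytic for all time if $\theta_0\in G_\rho$. For large $N$, the horizontal part of the scheme remains equal to $\bar u$. The projector $\mathbb P$ does not act on the third component, which therefore equals $S_N(t)I_N\theta_0$.

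The operator $S_N(t)$ fixes constants, so its growth is attained on mean-zero functions. Theorem 2.1 gives
$$\|S_N(t)I_N\|_{G_\rho\to L^2}\ge\exp\bigl(N(t/24-\rho/2-o(1))\bigr).$$
Fix $t>12\rho$. By the uniform boundedness principle, there is $\theta_0\in G_\rho$ with $\limsup_N\|v(t)\|=\infty$. ∎
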